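# Exact Links for Bayesian Ensembles: Which Generalized Linear Aggregators Are Optimal for Every Panel Size?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability forecasts are often combined by transforming them with a link function, taking a linear combination, and transforming back. A few conjugate models are known to make this recipe exactly Bayesian however many experts report. Are there other such links, and can we list them all? We show that we can. Under regularity conditions, but with no parametric assumption on the experts' information, a link is exact for every panel drawn from an exchangeable population if and only if it belongs to one of five families. Three families are elementary, and they contain the linear, harmonic, log, and logit links. The other two are built from Bessel functions and from Weber's parabolic cylinder functions. The probit is one member of the Weber family. The complementary log-log link, the Student links, and exponential-power links with power four or more are never exact. Among the exact links, only the linear one never anti-extremizes the average forecast. Finally, the Weber family gives a tunable link that remains exact for correlated experts.

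## 1. Introduction

A decision maker who consults forecasters seldom hears from the same number each time. Survey respondents come and go, and models are added to a stack or retired from it. When the panel changes, he expects to revise the weights in his aggregator. He does not expect to revise the scale on which forecasts are added. Yet Bayes' rule ties the aggregator for $k$ experts to the one for $k+1$, and it is not clear which scales can respect all of these ties.

The compatibility of pooling formulas with Bayes' rule was studied by Dawid et al. (1995), who treat linear, harmonic, and logarithmic pools. Ranjan and Gneiting (2010), Gneiting and Ranjan (2013), and Satopää (2017) show that weighted averages and many other means fail this test. Satopää et al. (2016) derive a probit aggregator from a Gaussian model. More recently, Tammet et al. (2026) match standard pooling rules to models in which they are exact, and Johnson et al. (2026) handle the exit of experts by marginalization in a Gaussian synthesis model.

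Our starting point is Lichtendahl et al. (2017), hereafter LGJW. They show that conjugate pairs produce additive Bayesian ensembles. In three of their examples, a single link serves for all sample sizes: the linear link for Bernoulli data, the log link for Poisson data, and the probit link for normal data. To obtain a tunable shape, they turn to exponential-power links, for which their single-link formula is an approximation. They also observe that their linear ensemble always extremizes the average forecast, whereas their probit ensemble does not.

The positive results in this literature begin with a model or a formula. We leave both unspecified and determine every link that can be exact. The link, the prior, and the distribution of the experts' information are all unknowns, and the prior may be nonparametric. The answer is a short list. To our knowledge, neither the classification nor the Bayesian ensembles in its Bessel and Weber families, apart from the probit, have appeared before.

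The nearest classifications concern other questions. Diaconis and Ylvisaker (1979) fix an exponential family and show that a linear posterior mean characterizes its conjugate prior; Fortini and Petrone (2024) survey later work. Wang and Louis (2003) and Kenward and Molenberghs (2016) study mixing distributions that preserve a given link under one marginalization. We borrow from Daniels (1980) and Bartlett et al. (2013) the idea of extracting differential equations for a variance function from an exact Laplace-type identity. The appearance of Weber functions was suggested to us by separation of variables in the heat equation (Kalnins and Miller 1974).

Section 2 gives the classification. Section 3 turns to extremizing and shared information, and Section 4 concludes. The proofs are in the Appendix.

## 2. Exact Links

### 2.1. Information Structure

Let $y\in\{0,1\}$ indicate an event with prior-predictive probability $p_0$. A *population* is an infinite sequence of reports $p_1,p_2,\ldots$ that is exchangeable given $y$ and calibrated, so that $P(y=1|p_i)=p_i$. The Bayesian ensemble of $k$ reports is $\hat p_k=P(y=1|p_1,\ldots,p_k)$.

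We describe a link by its inverse. Thus a *link* is a five times continuously differentiable function $F$ from an open interval $J$ into $(0,1)$ whose derivative never vanishes. Expert $i$'s *information state* is $x_i=F^{-1}(p_i)$.

**Definition 1 (Exact Link).** *A link is exact for a population if the reports lie in $F(J)$ and, for every $k$, there are constants $\alpha_k,\beta_k$ such that almost surely*
$$\hat p_k=F\Big(\alpha_k+\beta_k\sum_{i=1}^kF^{-1}(p_i)\Big).\tag{1}$$

By de Finetti's theorem, the states are independent draws from a random distribution $G$. By martingale convergence, $\hat p_k$ has a limit $q$.

**Definition 2 (Regular Population).** *The population is regular for $F$ if the following conditions hold.*

1. *Almost surely, $q\in F(J)$.*
2. *The states have finite moments of all orders, and the set $\{\theta:\int e^{\theta x}G(dx)<\infty\}$ is almost surely open.*
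3. *Almost surely, $G$ puts mass on both sides of $F^{-1}(p_0)$.*

For a link onto $(0,1)$, the first condition says that even the whole population cannot predict $y$ with certainty. The second concerns tails only. The third says that some experts always revise upward and some downward. The three LGJW examples above are regular. We do not assume that $G$ belongs to any parametric family.

### 2.2. Five Families of Links

Let $I_\nu$ and $K_\nu$ be the modified Bessel functions, and define
$$H_\nu(z)=\int_0^\infty u^{\nu-1}e^{zu-u^2/2}\,du .$$
The function $e^{-z^2/4}H_\nu(-z)/\Gamma(\nu)$ is Weber's function $D_{-\nu}(z)$.

A *standard link* is a function
$$F(z)=\frac{c_1B(z)+c_2}{c_3B(z)+c_4},\qquad c_1c_4\ne c_2c_3,\tag{2}$$
that maps $D$ into $(0,1)$, where $B$ and $D$ come from a row of Table 1.

**Table 1. The Exact Links.**

| Family | $B(z)$ | $D$ | $Q(z)$ | Data | $a(n)$ |
|---|---|---|---|---|---|
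| Linear | $z$ | $(0,1)$ | $0$ | Bernoulli | $1/n$ |
| Power, $\nu>0$ | $z^\nu$ | $(0,\infty)$ | $\frac{\nu^2-1}{4z^2}$ | Compound | $1/n$ |
| Exponential | $e^z$ | $(0,\infty)$ | $\frac14$ | Poisson | $\log\frac{2n+1}{2n-1}$ |
| | $e^z$ | $\mathbb R$ | $\frac14$ | Normal | $1/n$ |
| Bessel, $\nu\ge0$ | $\frac{I_\nu(\sqrt z)}{K_\nu(\sqrt z)}$ | $(0,\infty)$ | $\frac1{4z}+\frac{\nu^2-1}{4z^2}$ | Compound | $(\sqrt{n+1}-\sqrt{n-1})^2$ |
| Weber, $\nu>0$ | $\frac{H_\nu(z)}{H_\nu(-z)}$ | $\mathbb R$ | $\frac{z^2}4+\nu-\frac12$ | Normal | $(n^2-\frac14)^{-1/2}$ |

The fourth column lists the link's *potential*, defined by
$$Q=X''/X,\qquad X=|F'|^{-1/2}.\tag{3}$$
It is minus one-half of the Schwarzian derivative of $F$. Both $X$ and $FX$ solve $u''=Qu$. Hence two links have the same potential exactly when each is a fractional-linear function of the other.

The fifth column names a natural exponential family with mean range $D$. We write $\theta$ for its natural parameter, $\psi$ for its cumulant function, and $\mu=\psi'(\theta)$ for its mean. Normal data have unit variance. A compound observation is the sum of a Poisson$(1/s)$ number of exponential variables with rate $s$, so that $\theta=-s$ and $\psi=1/s$.

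**Proposition 1 (Existence).** *Let $F$ be a standard link, and let $\tau_0>1$ and $\tau_1/\tau_0\in D$. Give $\theta$ the prior density proportional to $X(\mu)e^{\tau_1\theta-\tau_0\psi(\theta)}$. Given $\theta$, let $P(y=1|\theta)=F(\mu)$, and let expert $i$ independently observe $n_i$ private data points from the family in Table 1. Then, with $N_k=\sum_{i\le k}n_i$,*
$$\hat p_k=F\bigg(a(\tau_0+N_k)\bigg[-(k-1)\frac{F^{-1}(p_0)}{a(\tau_0)}+\sum_{i=1}^k\frac{F^{-1}(p_i)}{a(\tau_0+n_i)}\bigg]\bigg).\tag{4}$$
*When the sample sizes are equal, the population is regular and $F$ is exact for it.*

Our main result is that there are no other exact links.

**Proposition 2 (Classification).** *Suppose $F$ is exact for a regular population. Then there is an open interval $J_0\subseteq J$ such that $F(J_0)$ almost surely contains every report and every ensemble, and $F$ restricted to $J_0$ is a standard link after an affine change of its argument.*

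The restriction to $J_0$ is unavoidable, because (1) says nothing about probabilities that never arise.

**Example 1 (Familiar Ensembles).** The linear family contains the linear and harmonic ensembles. The exponential family contains the log and logit ensembles. The Weber family with $\nu=1$ has $B=\Phi/(1-\Phi)$, so it contains the probit ensemble. ∎

**Example 2 (Power-of-Odds Ensemble).** The link $F(z)=z^\nu/(1+z^\nu)$ combines powers of the experts' odds linearly. Up to an affine change, it is the Box–Cox link of Guerrero and Johnson (1982). ∎

**Example 3 (Weber Ensemble).** For $\nu>0$, let
$$F_\nu(z)=\frac{H_\nu(z)}{H_\nu(z)+H_\nu(-z)}.\tag{5}$$
This is a symmetric cdf on the real line, and $F_1=\Phi$. As $\nu\to\infty$, $F_\nu(z/(2\sqrt\nu))$ tends to the logistic cdf, because $H_\nu(z)/H_\nu(0)$ is the moment generating function of a chi variable. At $\nu=1/2$, the density has a flat top. ∎

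### 2.3. Comparison with Existing Aggregators

Suppose the link is a symmetric cdf on the real line and reports can be arbitrarily near zero and one. Then $J_0=\mathbb R$. Up to location and scale, Proposition 2 leaves only the logit and the links $F_\nu$.

To test any other proposal, we compute its potential. The exponential-power link with power $\eta$ has
$$Q=\tfrac14|z|^{2\eta-2}+\tfrac12(\eta-1)|z|^{\eta-2}.$$
For $\eta\ge4$, the link is smooth enough for Proposition 2, and its potential matches no row of Table 1 on any interval. It is therefore exact for no regular population. This range includes the values $\eta=9$ and $\eta=40$ that LGJW estimate.

The same conclusion holds for the complementary log-log link, which has $Q=(1+e^{2z})/4$. It also holds for every Student link, including the Cauchy, because their potentials have nonreal poles. These links may still approximate a given panel well.

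## 3. Extremizing and Shared Information

### 3.1. Extremizing

Let $\bar p_k$ be the average of $k$ reports. Following LGJW, we measure extremeness from $p_0$. The ensemble *anti-extremizes* when $(\hat p_k-\bar p_k)(\bar p_k-p_0)<0$.

**Proposition 3 (Only Linear Ensembles Never Anti-Extremize).** *Suppose $F$ is exact for a regular population. Anti-extremizing has probability zero for every $k$ if and only if $F$ is affine on $J_0$.*

Thus the anti-extremizing that LGJW find for the probit ensemble occurs for every nonlinear exact link.

### 3.2. Shared Information

Experts with overlapping samples have correlated errors. The Weber link accommodates any positive definite error covariance, including unequal precisions.

**Proposition 4 (Weber Ensemble with Correlated Experts).** *Let $u$ have density proportional to $|u|^{\nu-1}e^{\tau_1u-\tau_0u^2/2}$, with $\tau_0>0$, and let $y=1$ when $u>0$. Given $u$, let the experts' signals be $N(u\mathbf 1,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma=(\sigma_{ij})$ positive definite. Put $\boldsymbol w=\boldsymbol\Sigma^{-1}\mathbf 1$. Then*
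$$\hat p_k=F_\nu\left(\frac{\big(1-\sum_iw_i\sigma_{ii}\big)\sqrt{\tau_0}\,F_\nu^{-1}(p_0)+\sum_iw_i\sigma_{ii}\sqrt{\tau_0+1/\sigma_{ii}}\,F_\nu^{-1}(p_i)}{\sqrt{\tau_0+\sum_iw_i}}\right).$$
*The same formula, computed from the corresponding submatrix of $\boldsymbol\Sigma$, holds for every subpanel.*

For odd $\nu\ge3$ and $\tau_1=0$, this prior is a moment prior of Johnson and Rossell (2010). The ensemble can be fit as a generalized linear model, with $\nu$ as the tuning parameter.

## 4. Summary and Conclusions

Requiring one link to serve all panel sizes reduces an infinite-dimensional choice to five families. The list contains the links already known to be Bayesian, adds new ones, and excludes several used in practice. Within the list, only the linear link avoids anti-extremizing altogether.

The classification concerns regular populations. We have not classified the links for states with heavy tails, for populations that reveal the outcome with certainty, or for a bounded number of experts. We also make no empirical claim. A natural next step is to compare the Weber ensemble with approximate ensembles on real forecasts.

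## Appendix

We first prove Proposition 1. Proposition 2 takes six lemmas. Lemmas 1–4 reduce the problem to an exact identity within one exponential family, and Lemmas 5 and 6 solve that identity. The proofs of Propositions 3 and 4 come last.

### Proof of Proposition 1.

In each row we give positive solutions $X_1,X_2$ of $u''=Qu$ with $X_1/X_2=B$, and we show that
$$\frac{\int X_1(\mu)e^{t\theta-n\psi}d\theta}{\int X_2(\mu)e^{t\theta-n\psi}d\theta}=B(a(n)t)\qquad(n>1,\ t/n\in D).\tag{6}$$

*Linear.* Take $z$ and $1$. Then (6) is the formula for the mean of a beta distribution.

*Exponential.* Take $e^{\pm z/2}$. For Poisson data, the integrals are $\Gamma(t)(n\mp\frac12)^{-t}$. For normal data, they are $\sqrt{2\pi/n}\exp((t\pm\frac12)^2/(2n))$.

*Power.* Take $z^{(1\pm\nu)/2}$. Since $\mu=s^{-2}$, the integrals are $\int_0^\infty s^{\mp\nu-1}e^{-ts-n/s}ds$. The substitution $s\mapsto n/(ts)$ shows that their ratio is $(t/n)^\nu$.

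*Bessel.* Take $\sqrt z\,I_\nu(\sqrt z)$ and $\sqrt z\,K_\nu(\sqrt z)$. For $0<b<c$ and $\mathcal Z=I_\nu$ or $K_\nu$, the product formulas in Gradshteyn and Ryzhik (2007, 6.653) state that
$$\int_0^\infty\exp\Big(-\frac u2-\frac{b^2+c^2}{2u}\Big)\mathcal Z\Big(\frac{bc}u\Big)\frac{du}u=2\mathcal Z(b)K_\nu(c).$$
Put $u=2ts$ and $b,c=\sqrt t(\sqrt{n+1}\mp\sqrt{n-1})$. The factor $K_\nu(c)$ cancels in (6).

*Weber.* Take $e^{-z^2/4}H_\nu(\pm z)$, and let $n'=n+\frac12$. Integrating over $\theta$ first leaves a common factor times
$$\int_0^\infty u^{\nu-1}\exp\big(\pm ut/n'-(1-1/n')u^2/2\big)\,du.$$
Rescaling $u$ gives (6).

The functions $X$ and $FX$ are linear combinations of $X_1$ and $X_2$. So the prior is proper. By (6), $n$ observations with sum $t$ give the posterior probability $F(a(\tau_0+n)(\tau_1+t))$. Each report therefore reveals its expert's sum, and (4) follows.

For regularity, note that $q=F(\mu)$ and that each family has an open parameter space. All moments are finite because the priors have exponential tails, in both $s$ and $1/s$ in the compound case. Finally, $p_1$ is nonconstant, has mean $p_0$, and has a support that does not depend on $\theta$. ∎

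### Notation for Lemmas 1–6.

Assume the hypotheses of Proposition 2. Write $Gf=\int f\,dG$, and let $\mu$ and $V$ be the mean and variance of $G$. Let $S_k=x_1+\cdots+x_k$ and $z_k=\alpha_k+\beta_kS_k$.

For almost every $G$, the sequence $z_k$ converges to a finite limit, which is constant given $G$ by the Hewitt–Savage law. Since $V>0$, the central limit theorem forces $\beta_k\sqrt k\to0$. Hence $\alpha_k+k\beta_k\mu\to F^{-1}(q)$.

Now $q$ is nonconstant, because $p_1=E[q|p_1]$ is. It follows that $\alpha_k$ converges and that $k\beta_k$ has a nonzero limit. After an affine change of the states, we may assume that $q=F(\mu)$ and that $z_k$, as an affine function of $S_k/k$, tends to the identity.

Let $G_k$ be the empirical distribution of the first $k$ states. Then (1) implies, for bounded $\varphi$,
$$E\big[(F(\mu)-F(z_k))\varphi(G_k)\big]=0.\tag{7}$$

The *orbit* of $G$ is the family of tilts $e^{\theta x-\psi(\theta)}G(dx)$, where $\theta$ ranges over an open interval $\Theta$. Its mean map is an analytic diffeomorphism onto $M$, the interior of the convex hull of the support (Barndorff-Nielsen 1978). Since $z_k\in J$ for all $k$, we have $M\subseteq J$ almost surely.

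On an orbit, we regard $V$ as a function of the mean $m$, so that $d\theta=dm/V$ and $d\psi=m\,dm/V$. At a finite end of $M$, the tilts collapse to a point and $|\theta|\to\infty$. At an infinite end, $\psi\to\infty$. Thus
$$V\to0\text{ and }\int\frac{dm}V=\infty\text{ at a finite end};\qquad\int\frac{|m|\,dm}V=\infty\text{ at an infinite end}.\tag{8}$$

A *test function* has the form $\varphi(G)=\chi(Gx,Gx^2,Gf_3,\ldots,Gf_r)$. Here the $f_i$ are bounded and Borel, and $\chi$ is smooth with compact support in $\{u:u_1\in J,\ u_2>u_1^2\}$. By (8), a test function has compact support on each orbit. We write $Y$ for the derivative $d/d\theta$ along orbits, so that $Y(Gf)=\mathrm{Cov}_G(x,f)$.

We will expand conditional expectations of smooth functions of $G_k$ by Taylor's theorem. The coefficients and remainders are bounded by polynomials in the moments of $G$. By regularity, these expansions can be integrated over $G$.

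### Lemma 1 and its Proof.

**Lemma 1 (Prior on an Orbit).** *There are constants $\tau_0,\tau_1$ such that, given the orbit of $G$, the parameter $\theta$ has density proportional to $X(\mu)e^{\tau_1\theta-\tau_0\psi(\theta)}$.*

*Proof.* Write $z_k=S_k/k+r_k(S_k/k)$, where $r_k$ is affine and $\|r_k\|\to0$. Expanding (7) gives
$$E[F'(\mu)r_k(\mu)\varphi]+o(\|r_k\|)=-k^{-1}E\big[F'(\mu)Y\varphi+\tfrac12F''(\mu)V\varphi\big]+o(k^{-1}).$$
Because $\mu$ is nonconstant, two test functions suffice to determine an affine $r$ from the values $E[F'(\mu)r(\mu)\varphi]$. Hence $kr_k(m)$ converges, say to $\tau_1-\tau_0m$.

The limiting identity extends to continuously differentiable $\chi$. Replacing $\varphi$ by $\varphi/F'(\mu)$, we obtain
$$E[Y\varphi+c\varphi]=0,\qquad c=\tau_1-\tau_0\mu+VX'(\mu)/X(\mu).\tag{9}$$

We next show that (9) holds conditionally on the orbit. For a positive integer $R$, condition $G$ on $[-R,R]$ and tilt it by $\theta\in\mathbb R$. Call the result $G_{R,\theta}$, with mean $m_\theta$ and variance $v_\theta$. Define
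$$h_{R,i,j}(G)=\int_{\mathbb R}(G_{R,\theta}x^i)\,m_\theta^j\,v_\theta\,d\theta\qquad(i,j\ge0).$$
All of these quantities are set to zero if $G[-R,R]=0$.

Since $v_\theta\,d\theta=dm_\theta$, each $h_{R,i,j}$ is bounded and constant on orbits. As $j$ varies, these numbers determine the $i$th moment of $G_{R,\theta}$ as a function of its mean. They therefore determine the orbit of the conditioned law whenever that law is nondegenerate. Letting $R$ grow shows that $\omega=(h_{R,i,j})$ identifies the orbit of $G$.

Identity (9) remains valid when $\varphi$ is multiplied by a polynomial in finitely many moments $G_{R,\theta}x^i$. To see this, insert factors $\zeta(G[-R,R]/\epsilon)$, where $\zeta$ is smooth, vanishes near zero, and equals one on $[1,\infty)$. The product is a test function. The $Y$-derivative of each factor is bounded by a constant times $R+|\mu|$, and it tends to zero with $\epsilon$.

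By Riemann sums, (9) then holds for polynomials in the integrals $h_{R,i,j}$ truncated to $|\theta|\le T$. The $Y$-derivative of a truncated integral is the difference of its integrand at $\pm T$, which tends boundedly to zero. Consequently $E[h(Y\varphi+c\varphi)]=0$ for every polynomial $h$ in $\omega$, and so $E[Y\varphi+c\varphi\,|\,\omega]=0$.

Apply this to a countable $C^1$-dense set of functions $\chi(Gx,Gx^2)$. On almost every orbit, the conditional law $\pi_\omega$ then satisfies $\pi_\omega'=c\pi_\omega$ in the sense of distributions on $\Theta$. The stated density is the solution. ∎

### Lemma 2 and its Proof.

On an orbit, define
$$U(t,n)=\int_\Theta X(\mu)e^{t\theta-n\psi}d\theta,\qquad F(Z(t,n))=\frac1{U(t,n)}\int_\Theta F(\mu)X(\mu)e^{t\theta-n\psi}d\theta.$$
By Lemma 1, $U(\tau_1,\tau_0)<\infty$. Hence $U(nm,n)<\infty$ for large $n$, locally uniformly in $m\in M$. Let $W=V^2$.

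**Lemma 2 (Expansion).** *Locally uniformly on $M$, $Z(nm,n)=m+\delta_2(m)n^{-2}+o(n^{-2})$, where*
$$12\delta_2=3Q'W+2QW'.\tag{10}$$
*If $F$ is smooth, the expansion continues to all orders, and its coefficients $\delta_j$ are polynomials in $Q$, $V$, and their derivatives. If $\delta_2$ is affine, then*
$$\delta_3=-V(Q'W)''/24.\tag{11}$$
*If $\delta_3$ is also affine, then $\delta_4=e+f$, where*
$$\begin{aligned}
e={}&Q''\Big(\frac{W'W''}{240}+\frac{WW'''}{120}\Big)+Q'''\Big(\frac{W'^2}{144}+\frac{WW''}{48}\Big)+\frac{Q^{(4)}WW'}{48}+\frac{Q^{(5)}W^2}{192},\\
f={}&Q^2\Big(\frac{W'W''}{20}+\frac{WW'''}{60}\Big)+QQ'\Big(\frac{WW''}8+\frac{17W'^2}{144}\Big)\\
&+\Big(\frac{QQ''}8+\frac{Q'^2}6\Big)WW'+\Big(\frac{QQ'''}{48}+\frac{3Q'Q''}{32}\Big)W^2.
\end{aligned}$$

*Proof.* Laplace's method gives the expansion, with exponentially small errors from localizing near $\mu=m$. We compute the coefficients.

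Put $\epsilon=1/n$ and $\xi=\mu-m$. Let $Lg(m)$ be the expectation of $g(\mu)$ under the density proportional to $e^{n(m\theta-\psi)}$. Integration by parts gives
$$L(\xi g)=\epsilon L(Vg').\tag{12}$$
In particular, $L$ fixes affine functions.

Let $C$ and $S$ solve $u''=Qu$, with $C(m)=S'(m)=1$ and $C'(m)=S(m)=0$. They span the same space as $X$ and $FX$, so $S(Z)/C(Z)=LS/LC$. We have $S/C=\xi+O(\xi^3)$ and $LS=O(\epsilon^2)$. Therefore $Z-m=LS/LC+O(\epsilon^6)$.

*Terms linear in $Q$.* Let $H'''=Q$. The part of $S$ that is linear in $Q$ equals $\xi(H'(\mu)+H'(m))-2(H(\mu)-H(m))$. By (12), its expectation is
$$L\big(\epsilon VH''-2H+2L^{-1}H\big).$$
Also by (12), the formal inverse of $L$ sends $m^j$ to $(\mu-\epsilon\,\partial_\theta)^j1$. Thus $L^{-1}H$ is obtained by expanding
$$\exp\Big(\sum_{i\ge2}(-\epsilon)^{i-1}\psi^{(i)}s^i/i!\Big)$$
and replacing $s^j$ by $H^{(j)}$. Here
$$\psi''=V,\quad\psi'''=W'/2,\quad\psi^{(4)}=VW''/2,\quad\psi^{(5)}=W'W''/4+WW'''/2.$$
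The linear part of $Z-m$ is therefore $L(\epsilon^2\delta_2-\epsilon^3V(Q'W)''/24+\epsilon^4e+\cdots)$, with $\delta_2$ as in (10).

*Nonlinear terms.* Write $V=\sum v_j\xi^j$ and $Q=\sum q_j\xi^j$. To the orders needed, (12) gives
$$\begin{aligned}
L\xi^2&=v_0\epsilon+v_0v_2\epsilon^2,\qquad L\xi^3=2v_0v_1\epsilon^2,\qquad L\xi^4=3v_0^2\epsilon^2,\\
L\xi^5&=20v_0^2v_1\epsilon^3+(152v_0^2v_1v_2+24v_0v_1^3+84v_0^3v_3)\epsilon^4,\\
L\xi^6&=15v_0^3\epsilon^3+(135v_0^3v_2+130v_0^2v_1^2)\epsilon^4,\\
L\xi^7&=210v_0^3v_1\epsilon^4,\qquad L\xi^8=105v_0^4\epsilon^4.
\end{aligned}$$
We have $C=1+q_0\xi^2/2+q_1\xi^3/6+(2q_2+q_0^2)\xi^4/24+\cdots$. The nonlinear part of $S$ begins
$$\frac{q_0^2\xi^5+q_0q_1\xi^6}{120}+\frac{26q_0q_2+10q_1^2+q_0^3}{5040}\xi^7+\frac{12q_0q_3+8q_1q_2+q_0^2q_1}{3360}\xi^8.$$
In $LS/LC$, the quadratic terms of order $\epsilon^3$ cancel, as do the cubic terms of order $\epsilon^4$. The quadratic terms of order $\epsilon^4$ sum to $f$. ∎

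### Lemma 3 and its Proof.

**Lemma 3 (Affine Coefficients).** *On almost every orbit, $F$ is analytic on $M$ and every $\delta_j$ is affine.*

*Proof.* We show by induction on $j\ge2$ that $\delta_j$ agrees with a nonrandom affine function $\ell_j$. Put $n=k+\tau_0$ and $m_k=(S_k+\tau_1)/n$, and let
$$\tilde z_k=m_k+\sum_{2\le i<j}\ell_i(m_k)n^{-i}.$$

For $j=2$, five derivatives of $F$ suffice for the expansions below. Once that case is proved, (10) is a linear differential equation for $Q$ with analytic coefficients. So $F$ is analytic on the union of the intervals $M$ over a set of orbits of probability one. For $j\ge3$, we use test functions whose first coordinate is supported in that union.

Taylor's theorem gives
$$g_k(G):=E\big[(F(\mu)-F(\tilde z_k))\varphi(G_k)\,\big|\,G\big]=\sum_{i\le j}D_i(G)n^{-i}+o(n^{-j}).$$
This holds in $L^1$, and uniformly on compact arcs of an orbit. The $D_i$ vanish when the arguments of $\chi$ lie outside its support.

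Fix an orbit. Restrict $\pi_\omega$ to a compact arc that contains this support in its interior. We integrate $g_k$ over the arc by first conditioning on the states.

Outside an event of probability $O(k^{-j-1})$, the condition $\varphi(G_k)\ne0$ places $m_k$ in a fixed compact subset of the interior of the arc's mean range. There the posterior mean of $F(\mu)$ equals $F(Z(nm_k,n))$ up to an exponentially small error. By the induction hypothesis, it exceeds $F(\tilde z_k)$ by $F'(m_k)\delta_j(m_k)n^{-j}+o(n^{-j})$. Comparing expansions, we find
$$E[D_i|\omega]=0\quad(i<j),\qquad E[D_j|\omega]=E[F'(\mu)\delta_j(\mu)\varphi\,|\,\omega].$$
The variable $F'(\mu)\delta_j(\mu)\varphi$ is integrable. Indeed, derivatives of $V$ are polynomials in the cumulants and $1/V$, and $V$ is bounded below where $\varphi\ne0$.

Now let $r_k$ be the affine function with $r_k(S_k/k)=z_k-\tilde z_k$. Then (7) becomes
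$$E[F'(\mu)r_k(\mu)\varphi]+o(\|r_k\|)=n^{-j}E[F'(\mu)\delta_j(\mu)\varphi]+o(n^{-j}).$$
As in Lemma 1, $n^jr_k$ has an affine limit $\ell_j$. Thus $E[F'(\mu)(\delta_j-\ell_j)(\mu)\varphi]=0$ for all test functions, which gives $\delta_j(\mu)=\ell_j(\mu)$ almost surely. Since $\pi_\omega$ has a positive density, the equality holds throughout almost every orbit. ∎

### Lemma 4 and its Proof.

For the next three lemmas, fix an orbit on which the conclusions of Lemmas 1 and 3 hold.

**Lemma 4 (Exact Identity).** *On the interior of the set where $U$ is finite, $Z(t,n)=a(n)t+b(n)$ for some functions $a>0$ and $b$. Every $\delta_j$ vanishes at each finite end of $M$.*

*Proof.* We first pass from the expansion to an identity. Let $\Omega=\{n\in\mathbb C:\operatorname{Re}n>|n|^{1/2}\}$. Let $\mathcal A$ consist of the functions $g$, holomorphic for large $n\in\Omega$, such that
$$g(n)=c+\int_0^Te^{-ns}h(s)\,ds+O\big(e^{-(T-1)\operatorname{Re}n}\big)\quad\text{for every }T,$$
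where $c$ is constant and $h$ is holomorphic near $[0,\infty)$. This class has three properties.

(i) *It is closed under substitution into a function that is holomorphic near the constant terms.* In a power series, products of transforms become convolutions. If the factors are bounded by $A$, then a $j$-fold convolution is at most $A^j|s|^{j-1}/(j-1)!$ in modulus. The convolution series therefore converges on a convex complex neighborhood of each $[0,T]$. If the factors are first truncated at $T$, the series is unchanged on $[0,T]$ and grows at most exponentially afterward. This gives the required error bound.

(ii) *A member that is $O(n^{-j})$ on the real axis for every $j$ is zero.* Watson's lemma gives $c=0$ and $h=0$. So $g(w+w^{3/4})$ is bounded on a half-plane $\operatorname{Re}w\ge w_0$ and is $O(e^{-T\operatorname{Re}w})$ there for every $T$. By the Phragmén–Lindelöf principle, $e^{T(w-w_0)}g(w+w^{3/4})$ has a bound that does not depend on $T$. Let $T\to\infty$.

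(iii) *It contains $n\mapsto Z(nm,n)$.* Let $\theta_m$ have mean $m$, and put
$$s=\psi(\theta)-\psi(\theta_m)-m(\theta-\theta_m).$$
Because $\Theta$ is open, $s\to\infty$ at both ends. The signed square root of $s$ is therefore an analytic diffeomorphism of $\Theta$ onto $\mathbb R$. Up to a common factor, each of the two integrals defining $Z$ has the form
$$\sqrt n\int_0^\infty e^{-ns}s^{-1/2}\gamma(s)\,ds=n\int_0^\infty e^{-ns}\bigg(\int_0^1\frac{\gamma(su)\,du}{\sqrt{\pi u(1-u)}}\bigg)ds,$$
with $\gamma$ analytic on $[0,\infty)$. Truncating at $T$ and integrating by parts shows that this belongs to $\mathcal A$. Now apply (i).

Take $m_1,m_2,m_3\in M$ in arithmetic progression. By Lemma 3 and properties (ii) and (iii),
$$Z(nm_1,n)-2Z(nm_2,n)+Z(nm_3,n)=0$$
for large $n$. The function $Z$ is real analytic on the interior of the convex set where $U<\infty$. Analytic continuation, first in $n$ and then in both variables, gives $\partial_t^2Z=0$ there. The slope is positive by the monotone likelihood ratio property.

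For the second claim, translate and reflect so that $\inf M=0$. Fix a large $n$, and let $t_*$ be the infimum of the $t$ for which $U(t,n)<\infty$. It is finite because $Z>0$. It does not depend on $n$, because $\psi=o(|\theta|)$ as $\theta\to-\infty$.

Let $\Delta(z)=|F(z)-F(0+)|$, and define $U_0$ like $U$, with $\Delta X$ in place of $X$. Then
$$U(t,n)=U_0(t,n)/\Delta(at+b).\tag{13}$$
Suppose $at_*+b>0$. Then $1/\Delta(at+b)$ is holomorphic near $t_*$, as are the parts of $U$ and $U_0$ that come from $\theta>0$. Choose $t_1>t_*$ and $\rho>t_1-t_*$ so that all three have Taylor radius greater than $\rho$ at $t_1$. Put
$$u_j=\int_{\theta<0}\frac{|\theta|^j}{j!}X(\mu)e^{t_1\theta-n\psi}d\theta,$$
and define $u_j^0$ with $\Delta X$ in place of $X$.

Since $\Delta(\mu)\to0$ as $\theta\to-\infty$, we have $u_j^0=o(u_j)$. Comparing coefficients in (13) gives, with constants independent of $r$,
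$$\sum_{j\le r}u_j\rho^j\le C+C\sum_{j\le r}u_j^0\rho^j\le C'+\frac12\sum_{j\le r}u_j\rho^j.$$
Hence $U(t_1-\rho,n)<\infty$, which contradicts the definition of $t_*$.

So $b=-t_*a$. Because $Z(nm,n)=m+O(n^{-2})$ for all $m$, we have $a\sim1/n$ and $b=O(n^{-2})$. Thus $t_*=0$ and $b=0$. ∎

### Lemma 5 and its Proof.

Put $K=QW$, $\ell=12\delta_2$, and $\lambda=12\delta_3$. The last two are affine. Equations (10) and (11) become
$$2KV'/V=3K'-\ell,\qquad VK'''=\lambda.\tag{14}$$

**Lemma 5 (Quadratic Structure).** *The function $K$ is a polynomial of degree at most two.*

*Proof.* We show that $\lambda=0$. If $M$ is bounded, this follows from Lemma 4.

At an infinite end of $M$, we cannot have $|K''|\to\infty$. Otherwise (14) would give
$$V=C|K|^{3/2}\exp\Big(-\int\frac{\ell}{2K}\,dm\Big)\ge|m|^{3-o(1)},$$
contrary to (8). But $K''=\lambda'\psi+\lambda(0)\theta+\text{constant}$, and at such an end $\psi\to\infty$ and $\theta=o(\psi)$. So $\lambda$ is constant. If $M$ is a half-line, Lemma 4 finishes the proof.

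It remains to exclude $M=\mathbb R$ with $\lambda$ a nonzero constant. In that case, $\Theta$ must be bounded, and $K''$ has distinct limits $2\kappa_\pm$ at the two ends.

At an end where $\kappa\ne0$, (14) gives
$$mV'/V\to\sigma=3-\ell'/(2\kappa).$$
Since $\int dm/V<\infty$ and (8) holds, $1\le\sigma\le2$. In particular, $\ell'\ne0$. At an end with $\kappa=0$, we would then have $mV'/V\to\pm\infty$, which violates one of the two integral conditions.

So both $\kappa_\pm$ are nonzero, and $\sigma_+\ne\sigma_-$. At least one end has $\sigma<2$, and there $m^2|Q|\to\infty$. The equation $u''=Qu$ has the positive solution $X$, so Sturm comparison forces $\kappa>0$ at that end. Hence $\ell'>0$, and both $\kappa_\pm$ are positive.

We now compute $a(n)$, for large $n$, from each end separately. Reflection leaves $a(n)$ unchanged, so consider $+\infty$ and shift $\theta$ to make $\sup\Theta=0$. Redefine $\Delta(z)=|F(\infty)-F(z)|=\int_z^\infty X^{-2}$. With $U_0$ redefined accordingly, (13) holds for all real $t$.

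*Case $\sigma<2$.* Put $h=\sqrt\kappa$. Write $\Psi(m)$ for $\psi$ as a function of the mean. It is regularly varying with index $2-\sigma>0$. The function $g=d\log X/d\Psi$ satisfies
$$\frac{dg}{d\Psi}=\frac K{m^2}-g^2+\Big(\frac{V'}m-\frac V{m^2}\Big)g=h^2-g^2+o(1)(1+|g|).$$
A solution that does not blow up tends to $h$ or $-h$. Integrability of $X^{-2}$ selects $h$. Thus
$$X=e^{(h+o(1))\Psi},\qquad\Delta=e^{-(2h+o(1))\Psi}.$$

Let $\Lambda(s)=\sup_\theta(t\theta-s\psi)$, so that $\Lambda'(s)=-\Psi(t/s)$. Over any fixed interval $(\theta_1,0)$, as $t\to\infty$,
$$\log\int e^{t\theta-s\psi}d\theta=\Lambda(s)+O(\log t).$$
For the lower bound, integrate over an interval of length $1/t$ just left of the maximizer. The range $\theta<\theta_1$ is exponentially negligible in $U$ and $U_0$. Therefore
$$\log(U/U_0)=\Lambda(n-h)-\Lambda(n+h)+o(\Psi(t)).$$
By (13), this also equals $(2h+o(1))\Psi(at)$. Dividing by $\Psi(t)$ yields
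$$a(n)^{2-\sigma}=\frac1{2h}\int_{n-h}^{n+h}s^{\sigma-2}\,ds.\tag{15}$$

*Case $\sigma=2$.* Here $|\theta|=O(m^{-1/2})$, so $K''=2\kappa+O(m^{-1/2})$. Equation (14) gives
$$V=vm^2(1+O(m^{-1/2})),\qquad Q=r(r-1)m^{-2}(1+O(m^{-1/2})),$$
with $v>0$ and $r>1$. In the variable $\log m$, the equation $u''=Qu$ is an integrable perturbation of one with constant coefficients. It has solutions asymptotic to $m^r$ and $m^{1-r}$ (Hartman 1964, Chapter XI).

Up to positive constants, then, $X\sim m^r$, $\Delta\sim m^{1-2r}$, and $e^\psi\sim m^{1/v}$. Also $m\sim1/(v|\theta|)$. Letting $t\to\infty$ in (13) gives
$$(va(n))^{2r-1}=\frac{\Gamma(n/v+1-r)}{\Gamma(n/v+r)}.\tag{16}$$

Under (15), $a'/a$ continues analytically to $(h,\infty)$. As $n\downarrow h$, it is unbounded but is $o(1/(n-h))$, so its singularity is not a pole. Under (16), $a'/a$ is meromorphic in the plane. One end gives (15), and the other gives either (16) or (15) with a different $h$. This is a contradiction. ∎

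### Lemma 6 and its Proof.

**Lemma 6 (Possible Potentials).** *If $M$ is bounded, then $Q=0$. If $M=(0,\infty)$, then $Q$ is constant or equals $A_1/m+A_2/m^2$. If $M=\mathbb R$, then $Q$ is a polynomial of degree at most two.*

*Proof.* Assume that $K$ is not identically zero. The functions $N=QW'=3K'-\ell$ and $\tilde N=Q'W=K'-N$ are affine, and $W'/W=N/K$. Differentiating these relations and substituting into Lemma 2 gives
$$f=\frac{N\tilde N\ell}{1440K}+\frac{\ell\ell'}{80}-\frac{\ell\tilde N'}{240}-\frac{\ell'\tilde N}{480}.$$
Since $\delta_4$ is affine,
$$e+\frac{N(K'-N)(3K'-N)}{1440K}\quad\text{is affine}.\tag{17}$$
This identity continues analytically off the roots of $K$. Note that $e$ is $W$ times a rational function.

Suppose first that $N/K$ has a double pole or does not vanish at infinity. Then $W$ is not rational. So $e=0$, and the fraction in (17) is affine. There are three possibilities, and each fails.

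- If $N/K$ has a double pole at $r$, the numerator in (17) equals $N(r)^3\ne0$ there.
- If $\deg N=1$ and $\deg K\le1$, the fraction grows at least quadratically.
- If $N$ and $K$ are nonzero constants, then $V=Ce^{cm}$ with $c\ne0$, which violates (8).

Hence $W=C\prod_r(m-r)^{w_r}$, where $r$ ranges over the distinct complex roots of $K$. For $W=m^w$, direct substitution shows that
$$2880e=\begin{cases}w(1-w)(3-w)(5-w)(6-w)\,m^{w-4}&\text{if }Q=m^{1-w},\\ w(1-w)(2-w)(3-w)(6-w)\,m^{w-3}&\text{if }Q=m^{2-w}.\end{cases}\tag{18}$$

At a simple root $r$, the fraction in (17) has residue $w(1-w)(3-w)K'(r)^2/1440$. If $w\notin\{0,1,3\}$, then $e$ must have a simple pole at $r$. The first line of (18) gives the leading behavior of $e$ there. It shows that $e$ is regular when $w\in\{5,6\}$, and that otherwise its leading exponent is $w-4\ne-1$. So $w\in\{0,1,3\}$.

At a double root, the fraction is affine. The second line of (18) then gives $w\in\{0,1,2,3,4,6\}$. Each of these is a sum of two numbers from $\{0,1,3\}$.

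Listing the roots $r_i$ of $K$ with multiplicity, we conclude that
$$W=C\prod_i(m-r_i)^{w_i},\qquad Q=C'\prod_i(m-r_i)^{1-w_i},\qquad w_i\in\{0,1,3\},$$
with at most two factors. By (8), $W$ vanishes to order at least two at a finite end of $M$. If $M$ is unbounded, (8) also gives $\deg W\le4$.

- If $M=\mathbb R$, real roots have $w_i=0$. Conjugate roots share an exponent, which is $0$ or $1$. So $Q$ is a polynomial of degree at most two.
- If $M=(0,\infty)$, one possibility is that both roots are zero with exponents $(1,1)$, and then $Q$ is constant. Otherwise one root is zero with exponent $3$, and any other root has exponent $0$ or $1$. This gives $Q=A_1/m+A_2/m^2$.
- If $M$ is bounded, both ends have exponent $3$. After an affine change, $V=c(1-m^2)^{3/2}$, so $\psi'=c\theta/\sqrt{1+c^2\theta^2}$ up to a shift of $\theta$. This function is not meromorphic. But bounded support makes $e^\psi$ entire. So this case requires $K=0$. ∎

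### Proof of Proposition 2.

Let $J_0$ be the union of the intervals $M$ over a set of orbits of probability one on which the lemmas hold. By the third regularity condition, these intervals share a point. So $J_0$ is an interval on which $F$ is analytic. The interval $F(J_0)$ contains $q$ almost surely, and hence contains its conditional expectations.

If $Q=0$ on some $M$, then $F$ is fractional-linear on $J_0$. Boundedness of $F$ excludes $J_0=\mathbb R$. So $F$ belongs to the linear family, or to the power family with $\nu=1$.

Otherwise each $M$ is unbounded. We use the fact that $X$ and $FX$ are independent positive solutions of $u''=Qu$.

A constant potential must be positive, since a negative one makes solutions oscillate. Rescaling gives the exponential family.

If $Q=A_1/m+A_2/m^2$ on $(0,\infty)$, the pole implies that $J_0=(0,\infty)$. Nonoscillation requires $A_1\ge0$ and $A_2\ge-1/4$. The pair $(0,-1/4)$ is excluded, because its solutions $\sqrt m(c_1+c_2\log m)$ are positive only when $c_2=0$. What remains is the power family when $A_1=0$ and the Bessel family when $A_1>0$.

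If $Q$ is a nonconstant polynomial on $\mathbb R$, nonoscillation requires degree two and a positive leading coefficient. An affine change gives $Q=z^2/4+\nu-1/2$. For a positive solution $u$, the function $g=e^{z^2/4}u$ satisfies
$$(e^{-z^2/2}g')'=\nu e^{-z^2/2}g.$$
If $\nu\le0$, then $g$ is a positive concave function of $\int_0^ze^{s^2/2}ds$, which ranges over $\mathbb R$. So $g$ is constant. This cannot hold for both $X$ and $FX$. Hence $\nu>0$, and we have the Weber family.

In every case, equality of potentials gives (2). ∎

### Proof of Proposition 3.

If $F$ is affine on $J_0$, then $\hat p_k-p_0=\gamma_k(\bar p_k-p_0)$ for a constant $\gamma_k$. Calibration gives
$$\gamma_k\mathrm{Var}(\bar p_k)=\mathrm{Cov}(y,\bar p_k)=\mathrm{Var}(p_1)\ge\mathrm{Var}(\bar p_k).$$
So $\gamma_k\ge1$, and the ensemble never anti-extremizes.

Conversely, suppose it never anti-extremizes. Use the normalized states, and write $p_i=\rho(x_i)$, where $\rho$ is continuous and strictly monotone. Let $m_*=F^{-1}(p_0)$.

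Take possible states $u\ne u'$ in the support of a typical $G$, and let $s\in(0,1)$. With positive probability, $\lfloor sk\rfloor$ of the first $k$ states lie near $u$ and the rest lie near $u'$. Shrinking the neighborhoods and letting $k\to\infty$ gives
$$\big(F(su+(1-s)u')-\rho_s\big)(\rho_s-p_0)\ge0,\qquad\rho_s=s\rho(u)+(1-s)\rho(u').$$

If $\rho(u)>p_0>\rho(u')$, consider the $s$ at which $\rho_s$ crosses $p_0$. Continuity gives $su+(1-s)u'=m_*$ there. So the points $(u,\rho(u))$, $(u',\rho(u'))$, and $(m_*,p_0)$ are collinear. If $\rho(u)=p_0$, taking $u'$ on each side and letting $s\to1$ gives $u=m_*$. Hence, $G$-almost surely,
$$\rho(x)-p_0=c_\omega(x-m_*),$$
where $c_\omega\ne0$ depends only on the orbit and has a fixed sign.

Because reports are bounded, $M$ is bounded. By Lemma 6, $X$ and $FX$ are affine on $J_0$. Integrability of $X^{-2}$ keeps $X$ away from zero on $M$. By Lemma 1, the conjugate density proportional to $e^{\tau_1\theta-\tau_0\psi}$ is then proper. Under that density, $\mu$ has mean $\tau_1/\tau_0$, by integration by parts, and some variance $v_\omega>0$.

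It follows that $E[q|\omega]=F(\tau_1/\tau_0)$, so $m_*=\tau_1/\tau_0$. It also follows that $E[\mu|\omega]-m_*=X'v_\omega/X(m_*)$. Therefore
$$0=E[p_1-p_0]=E\big[c_\omega v_\omega X'/X(m_*)\big].$$
The constant $X'$ must be zero, so $F$ is affine on $J_0$. ∎

### Proof of Proposition 4.

Given the signals $\boldsymbol s$, the density of $u$ is proportional to $|u|^{\nu-1}e^{tu-nu^2/2}$, where $t=\tau_1+\sum_iw_is_i$ and $n=\tau_0+\sum_iw_i$. Rescaling $u$ gives $P(y=1|\boldsymbol s)=F_\nu(t/\sqrt n)$.

The same calculation with no signal, and with one signal, gives
$$\tau_1=\sqrt{\tau_0}\,F_\nu^{-1}(p_0),\qquad\tau_1+s_i/\sigma_{ii}=\sqrt{\tau_0+1/\sigma_{ii}}\,F_\nu^{-1}(p_i).$$
The reports therefore reveal the signals, and substitution proves the formula. A subpanel's signals satisfy the same assumptions. ∎
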